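\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\xr}{x_{\mathrm{ref}}}
\newcommand{\ur}{u_{\mathrm{ref}}}
\newcommand{\Asp}{A_{\mathrm{sp}}}
\newcommand{\Hsp}{H_{\mathrm{sp}}}
\newcommand{\Lone}{{\mathcal{L}_1}}
\newcommand{\Linf}{{\mathcal{L}_\infty}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{A Short Proof of the Transient Bounds for $\Lone$ Adaptive Control with Input-Delay Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the transient performance theorem of Nguyen and Dankowicz for an $\Lone$ adaptive controller whose state predictor contains a compensation delay. Under their delay-dependent stability condition, and with projection sets that cover the uncertainty, the theorem places the state and control input within $\mathcal{O}(\Gamma^{-1/2})$ of those of a nonadaptive reference system when the adaptive gain $\Gamma$ is large. The proof has two steps. A linear estimate bounds these errors by the scalar signal that drives the adaptation. One integration then shows that this signal cannot become large unless the adaptive estimates travel farther than the projection allows. No Lyapunov function for the time-varying parameter errors is needed, and neither is any bound on the derivatives of the control input or of the uncertain parameters. The result therefore holds for parameters that are only bounded and measurable.
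\end{abstract}

\section{Introduction}

A delay between a controller and its actuator limits how aggressively a feedback loop can be tuned. Classical remedies, such as the Smith predictor \cite{Smith} and Artstein's reduction \cite{Artstein}, rely on a good model of the plant and of the delay. For uncertain plants, the $\Lone$ architecture of Cao and Hovakimyan \cite{CH,HC} combines fast estimation with a low-pass filter in the control channel. Nguyen and Dankowicz \cite{ND} analyze a variant, suggested to them by Hovakimyan, in which the input to the state predictor is deliberately delayed; see also \cite{ND2}. Their main result \cite[Theorem~2]{ND} says that, under a small-gain condition and with suitable projection bounds, the adaptive system stays within $\mathcal{O}(\Gamma^{-1/2})$ of a nonadaptive reference system for all time once the adaptive gain $\Gamma$ is large.

The proof in \cite{ND} follows the method of \cite{CH,HC}, as do all the proofs of such bounds for this adaptive law that we know of. It rests on a Lyapunov function that compares the estimates with the moving true parameters. With a delay, one of these parameters contains past values of the control input. One therefore postulates bounds on the state and the input, deduces a bound on the derivative of the input, proves that a sublevel set of the Lyapunov function is invariant, and finally recovers the postulated bounds by continuation in time. The method also needs bounds on the derivatives of the uncertain parameters. These are assumed in \cite{CH} and are used in the proof in \cite{ND}, although they are not among the hypotheses stated there.

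In this paper, we replace that sequence of steps with one integration. We first bound the errors by a multiple of a single scalar signal $z$, for every $\Gamma$ and with no a priori bounds. We then look at the first time that $|z|$ reaches a small level $\lambda$. Just before this time, the squared distance from the estimates to a suitable \emph{fixed} point must have fallen by a multiple of $\Gamma\lambda^2$. The estimates are confined to a bounded set, so $\Gamma\lambda^2$ is bounded. Since the point is fixed, no parameter is differentiated.

Several ingredients come from earlier work. The small-gain estimate and the treatment of the delayed filter are those of \cite{CH,ND}, and are proved again here. Work in \cite{CH} inverts an auxiliary minimum-phase output to bound the control input; we invert the output that drives the adaptation, using its classical positive-real property. A scalar error component is also isolated in \cite{Hussain}, in the study of delay margins for model reference adaptive control. Comparison with a fixed parameter is familiar from regret bounds for projected gradient descent \cite{Zinkevich} and from the congelation of variables \cite{ChenAstolfi}. Our argument treats the fast adaptive law as an approximate relay, in the spirit of boundary-layer arguments for sliding modes \cite{Utkin}. An $\Lone$ controller with an actual switching law is studied in \cite{Kharisov}.

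Sections~\ref{sec:plant}--\ref{sec:ctrl} describe the plant, the reference system and the controller. Section~\ref{sec:trans} states and proves the theorem, and Section~\ref{sec:conc} concludes. No lemma of \cite{ND} is invoked.

\section{The Open-Loop Plant}
\label{sec:plant}

The plant studied in \cite{ND} is
\begin{equation}
\label{plant}
\dot x(t)=A_mx(t)+b\big(u(t-\tau)+\theta^\top(t)x(t)+\sigma(t)\big),\qquad x(0)=x_0,
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}$, $A_m$ Hurwitz, $b\neq0$ and $\tau\ge0$. The unknown functions $\theta$ and $\sigma$ are measurable, with $\theta(t)$ in a compact set $\Theta$ and $|\sigma(t)|\le\sigma_b$. The command $y_d$ is measurable and bounded. We fix a norm $|\cdot|$ on $\mathbb{R}^n$ and a number $\theta_b$ such that
\begin{equation}
\label{dual}
|\vartheta^\top\xi|\le\theta_b|\xi|\qquad\text{for all }\vartheta\in\Theta,\ \xi\in\mathbb{R}^n.
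\end{equation}
For the Euclidean norm, this is the assumption $\|\theta(t)\|_2\le\theta_b$ of \cite{ND}. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

We write $\|v\|_T$ and $\|v\|_\Linf$ for the essential supremum of $|v(t)|$ over $[0,T]$ and $[0,\infty)$, respectively. A transfer function $W$ is identified with the causal operator that it defines for zero initial data. We call $W$ \emph{stable} if its induced $\Linf$ gain $\|W\|_\Lone$ is finite, in which case $\|Wv\|_T\le\|W\|_\Lone\|v\|_T$ for all $T$. Delays and proper rational functions without poles in $\operatorname{Re}s\ge0$ are stable, as are sums and products of stable transfer functions.

\section{Nonadaptive Reference System}
\label{sec:ref}

Fix a filter bandwidth $k>0$, a feedforward gain $k_d$ and a compensation delay $\hat\tau\ge0$. Let $\Delta(s):=\ee^{-\tau s}-\ee^{-\hat\tau s}$, so that $\Delta u(t)=u(t-\tau)-u(t-\hat\tau)$. The reference state $\xr$ solves \eqref{plant} with the input $\ur$ defined by
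\begin{equation}
\label{uref}
\dot u_{\mathrm{ref}}=-k\big(\ur+\Delta\ur+\theta^\top\xr+\sigma-k_dy_d\big),\qquad \ur(t)=0\ \text{ for }t\le0.
\end{equation}

\subsection{Delay-dependent stability condition}

Define
\[
H:=(s\mathbb{I}-A_m)^{-1}b,\qquad F:=\frac{-k}{s+k+k\Delta},\qquad \Phi:=H\big(1+\ee^{-\tau s}F\big),
\]
and $f:=\|\Phi\|_\Lone$. The stability condition is
\begin{equation}
\label{cond}
F\text{ is stable}\qquad\text{and}\qquad f\theta_b<1.
\end{equation}
The hypothesis of \cite[Theorem~2]{ND} places $k$, $\tau$ and $\hat\tau$ in ranges that are chosen precisely so that \eqref{cond} holds. We allow any values that satisfy \eqref{cond}.

\subsection{Boundedness of the reference system}

Assume \eqref{cond}. For continuous signals $\xi$ and $v$, taking norms on $[0,T]$ gives the small-gain estimate
\begin{equation}
\label{sg}
\xi=\Phi(\theta^\top\xi)+v\qquad\Longrightarrow\qquad\|\xi\|_T\le\frac{\|v\|_T}{1-f\theta_b}.
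\end{equation}
By \eqref{uref} and \eqref{plant},
\begin{align*}
\ur&=F(\theta^\top\xr+\sigma-k_dy_d),\\
\xr&=\Phi(\theta^\top\xr)+\big[\Phi\sigma-H\ee^{-\tau s}Fk_dy_d+\ee^{A_mt}x_0\big].
\end{align*}
The bracket is bounded. Hence $\xr$ is bounded by \eqref{sg}, and so is $\ur$. By \eqref{plant}, $L:=\|\dot x_{\mathrm{ref}}\|_\Linf$ is finite as well.

\section{$\Lone$ Adaptive Controller with Delay Compensation}
\label{sec:ctrl}

Let $\Asp$ be Hurwitz and let $P=P^\top>0$ solve $\Asp^\top P+P\Asp=-\mathbb{I}$. With $\tilde x:=\hat x-x$, the controller of \cite{ND} is\footnote{In \cite{ND}, the term $k_dy_d$ is printed with opposite signs in the control law and in the reference system. The proof there cancels the two terms, so we take the signs to agree.}
\begin{align}
\dot u&=-k\big(u+\hat\theta^\top x+\hat\sigma-k_dy_d\big),\qquad u(t)=0\ \text{ for }t\le0,\label{law}\\
\dot{\hat x}&=A_mx+\Asp\tilde x+b\big(u(t-\hat\tau)+\hat\theta^\top x+\hat\sigma\big),\qquad\hat x(0)=x_0,\label{pred}\\
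\dot{\hat\theta}&=\Gamma\,\mathbf{Proj}\big(\hat\theta,-(\tilde x^\top Pb)\,x\big),\qquad
\dot{\hat\sigma}=\Gamma\,\mathbf{Proj}\big(\hat\sigma,-\tilde x^\top Pb\big).\label{adapt}
\end{align}
Each projection operator comes with compact convex sets $\Omega_0\subset\Omega_1$ and has two standard properties \cite[Lemmas~6 and~9]{LGA}. An estimate that starts in $\Omega_1$ stays there, and
\begin{equation}
\label{proj}
(p-q)^\top\mathbf{Proj}(p,y)\le(p-q)^\top y\qquad\text{for all }p\in\Omega_1,\ q\in\Omega_0\text{ and all }y.
\end{equation}
As the argument in \cite{ND} also requires, the inner sets $\Omega_0$ for $\hat\theta$ and $\hat\sigma$ contain $\Theta$ and $[-\bar\sigma_b,\bar\sigma_b]$, respectively, where $\bar\sigma_b>0$ is a design parameter. The sets do not depend on $\Gamma$, and the estimates start in the outer sets. We let $D$ be the Euclidean diameter of the product of the outer sets. Since the estimates are bounded, \eqref{plant}, \eqref{law} and \eqref{pred} form a linear delay system with bounded coefficients, and solutions exist for all $t\ge0$.

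The adaptive laws depend on $\tilde x$ only through the scalar
\[
z:=b^\top P\tilde x/\beta,\qquad\text{where }\beta:=b^\top Pb>0.
\]
Let $p:=(\hat\theta,\hat\sigma)$. For any \emph{constant} $q=(\vartheta,\varsigma)\in\Theta\times[-\bar\sigma_b,\bar\sigma_b]$, we have $\|p-q\|_2\le D$ and, by \eqref{adapt} and \eqref{proj},
\begin{equation}
\label{dist}
\frac{d}{dt}\|p-q\|_2^2\le-2\beta\Gamma\,z\,m_q,\qquad\text{where }m_q:=(\hat\theta-\vartheta)^\top x+\hat\sigma-\varsigma.
\end{equation}

\section{Transient Performance}
\label{sec:trans}

\begin{thm}
\label{main}
Consider the plant of Section~\ref{sec:plant} with the controller of Section~\ref{sec:ctrl}. Suppose that \eqref{cond} holds and that
\begin{equation}
\label{radius}
\bar\sigma_b>\|\sigma+\Delta\ur\|_\Linf.
\end{equation}
Then there are constants $C,\psi_0>0$, independent of $\Gamma$, such that
\[
\|\tilde x\|_\Linf\le\psi,\qquad\|\xr-x\|_\Linf\le\psi,\qquad\|\ur-u\|_\Linf\le\psi
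\]
whenever $0<\psi\le\psi_0$ and $\Gamma\psi^2\ge C$.
\end{thm}

This is \cite[Theorem~2]{ND}, with the constants $b_r$ and $b_u$ of that statement absorbed into $C$. The choice made there is $\bar\sigma_b=\sigma_b+2\rho_u$, where $\rho_u$ is an unspecified strict bound on the control input. It satisfies \eqref{radius} for every $\rho_u>\|\ur\|_\Linf$.

We prepare for the proof by reducing all of the errors to $z$. Let
\begin{equation}
\label{eta}
\tilde\eta:=(\hat\theta-\theta)^\top x+\hat\sigma-\sigma-\Delta u.
\end{equation}

\begin{lem}
\label{linear}
If \eqref{cond} holds, there is a constant $K>0$, independent of $\Gamma$ and $T$, such that
\[
\max\big\{\|\tilde\eta-\dot z\|_T,\ \|\tilde x\|_T,\ \|x-\xr\|_T,\ \|u-\ur\|_T\big\}\le K\|z\|_T.
\]
\end{lem}

\begin{proof}
Subtracting \eqref{plant} from \eqref{pred} gives $\dot{\tilde x}=\Asp\tilde x+b\tilde\eta$ with $\tilde x(0)=0$. Thus $\tilde x=\Hsp\tilde\eta$ and $z=G\tilde\eta$, where $\Hsp:=(s\mathbb{I}-\Asp)^{-1}b$ and $G:=b^\top P\Hsp/\beta$. For $\operatorname{Re}s\ge0$, the vector $h=\Hsp(s)$ is nonzero and
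\[
2\beta\operatorname{Re}G(s)=2\operatorname{Re}\big(h^*P(s\mathbb{I}-\Asp)h\big)=2(\operatorname{Re}s)\,h^*Ph+h^*h>0.
\]
Also, $sG(s)\to1$ as $s\to\infty$. The rational function $R:=1/G-s$ is therefore proper and stable, and
\[
\tilde\eta-\dot z=Rz,\qquad\tilde x=(s\Hsp+\Hsp R)z,\qquad F\tilde\eta=(sF+FR)z.
\]
Since $s\Hsp=b+\Asp\Hsp$ and $sF=-k-k(1+\Delta)F$ are stable, these three signals are bounded on $[0,T]$ by fixed multiples of $\|z\|_T$.

By \eqref{eta}, the control law \eqref{law} reads $u=F(\theta^\top x+\sigma-k_dy_d+\tilde\eta)$. Subtracting the reference system and writing $\xi:=x-\xr$, we get
\[
u-\ur=F(\theta^\top\xi)+F\tilde\eta,\qquad\xi=\Phi(\theta^\top\xi)+H\ee^{-\tau s}F\tilde\eta.
\]
The second identity and \eqref{sg} give the bound on $\xi$. The first then gives the bound on $u-\ur$.
\end{proof}

The remaining idea can be read off from \eqref{dist}. If $z\ge0$ rises from $0$ to $\lambda$ while $m_q\ge\dot z$, then $\|p-q\|_2^2$ falls by at least $\beta\Gamma\lambda^2$, and it cannot fall by more than $D^2$. In the proof, we measure the rise from a sloping line instead of from zero. This keeps the interval short enough for one point $q$ to serve throughout.

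\begin{proof}[Proof of Theorem~\ref{main}]
Set
\[
\mu:=\tfrac12\big(\bar\sigma_b-\|\sigma+\Delta\ur\|_\Linf\big)>0,\qquad M:=3+2\theta_b\Big(1+\frac{L}{K\mu}\Big),
\]
and take $\psi_0:=\mu/M$ and $C:=2K^2D^2/\beta$. By Lemma~\ref{linear}, it suffices to show that $|z|$, which starts at zero, never reaches $\lambda:=\psi/K$. Suppose that it first does so at time $T$. The four signals in Lemma~\ref{linear} are then bounded by $\psi$ on $[0,T]$.

Assume that $z(T)=\lambda$. Let $t_0$ be the last time in $[0,T]$ at which $z(t)\le\mu(T-t)$; it exists because $z(0)=0$. Then $t_0<T$ and
\begin{equation}
\label{line}
\mu(T-t_0)=z(t_0)\le\lambda,\qquad z(t)\ge\mu(T-t)\ge0\quad\text{on }[t_0,T].
\end{equation}
Choose $\vartheta\in\Theta$ to minimize $\vartheta^\top\xr(T)$, and let $q:=(\vartheta,-\bar\sigma_b)$. For $t\in[t_0,T]$, this choice, \eqref{dual} and $T-t_0\le\lambda/\mu$ give
\[
(\theta(t)-\vartheta)^\top x(t)\ge(\theta(t)-\vartheta)^\top\big(x(t)-\xr(T)\big)\ge-2\theta_b(\psi+L\lambda/\mu).
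\]
Hence, on the same interval,
\begin{align*}
m_q-\dot z&=(\bar\sigma_b+\sigma+\Delta\ur)+(\tilde\eta-\dot z)+\Delta(u-\ur)+(\theta-\vartheta)^\top x\\
&\ge2\mu-\psi-2\psi-2\theta_b(\psi+L\lambda/\mu)=2\mu-M\psi\ge\mu.
\end{align*}
Integrating \eqref{dist} over $[t_0,T]$ and using \eqref{line}, we obtain
\[
\frac{D^2}{\beta\Gamma}\ge2\int_{t_0}^Tz\,(\dot z+\mu)\,dt\ge\lambda^2-z(t_0)^2+\mu^2(T-t_0)^2=\lambda^2.
\]
This says that $\Gamma\psi^2\le C/2$, a contradiction.

If $z(T)=-\lambda$, choose $\vartheta$ to maximize $\vartheta^\top\xr(T)$ and let $q:=(\vartheta,\bar\sigma_b)$. The same argument then applies to $-z$ and $-m_q$, whose product is still $z\,m_q$.
\end{proof}

\begin{rmk}
The contradiction arises for any $\lambda$ with $D/\sqrt{\beta\Gamma}<\lambda\le\psi_0/K$. Under the hypotheses of Theorem~\ref{main}, it follows that
\[
\|z\|_\Linf\le\frac{D}{\sqrt{\beta\Gamma}}\qquad\text{whenever }\Gamma>\frac{K^2D^2}{\beta\psi_0^2}.
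\]
\end{rmk}

\section{Conclusion}
\label{sec:conc}

We have derived the transient bounds of Nguyen and Dankowicz from one linear lemma and one integration of the projection inequality. The assumptions are their stability condition \eqref{cond} and projection sets that cover $\Theta$ and satisfy \eqref{radius}. Because the estimates are compared with a fixed point, bounded measurable uncertainty is enough, and the derivative bounds used in the earlier proof turn out to be unnecessary. The argument does not enlarge the set of delays described by \eqref{cond}, and it says nothing about delays for which that condition fails.

\end{document}
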